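\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption A}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large The Stein phenomenon for general losses}\\[.3cm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Constrained risk inequalities show that an estimator of a scalar must pay for super-efficiency. In three or more dimensions super-efficiency is free under squared error, and we ask how much of it stays free under general non-decreasing losses. We give a multivariate constrained risk inequality and estimators that match it. For a Gaussian mean in dimension $d\ge3$, the best improvement at a point that raises no error probability up to radius $K$ amounts to shortening the error by $(d-1+o(1))\log K/K$. A growth condition characterizes the families of losses that admit a common improvement. For a regular spherical noise density proportional to $e^{-\Psi(|z|)}$, with a mode of order $\beta\le2$, super-efficiency is free under all losses at once if and only if $\Psi(t)=O(t\log t)$ and $(\beta-1)(d-1)>1$.
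\end{abstract}

\section{Introduction}

A lower bound on estimation error is most convincing when every estimator that beats it at one distribution does worse than it at another. Brown and Low~\cite{BL} quantify this tradeoff for squared error, and Duchi and Ruan~\cite{DR} extend their constrained risk inequality to arbitrary non-decreasing functions of the Euclidean error. Duchi and Ruan restrict their applications to scalar parameters, pointing out that the Stein phenomenon~\cite{Stein} removes the tradeoff in three or more dimensions. Stein's theorem, however, concerns one loss, and a shrinkage estimator that costs nothing in mean square may still make large errors more likely. In this note we ask how much super-efficiency is free once general losses are counted.

The two ends of this question are classical. For a single loss, Brown~\cite{Brown} shows under regularity and moment conditions that the usual estimator of location is inadmissible in dimension $d\ge3$. For the zero-one loss of a fixed radius, Hwang and Casella~\cite{HC} give explicit positive-part James--Stein improvements, which Hwang and Chen~\cite{HCh} extend to spherically symmetric noise. At the other end, Hwang~\cite{Hwang} introduces \emph{universal domination}, meaning improvement under all non-decreasing losses at once. He shows that it is possible for multivariate $t$ noise exactly when $d\ge3$, and for Gaussian noise he obtains common improvements under certain classes of bounded losses. In the work closest to ours, Brown and Hwang~\cite{BH} prove that universal domination is impossible for standard Gaussian noise in every dimension. Manski and Tetenov~\cite{MT} have recently revisited the Stein phenomenon from the viewpoint of stochastic dominance. These results do not determine how the possible gain vanishes as the family of losses grows, which families admit a gain, or where the boundary between $t$ and Gaussian noise lies.

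We settle these three points, allowing arbitrary randomized estimators in all of the lower bounds. Our starting point is an inequality showing that an estimator which departs from the observation near one parameter has heavier error tails at a distant one. For Gaussian noise it gives the largest free gain with the exact constant (Theorem~\ref{thm:gain}), which positive-part James--Stein estimators miss even in order. It also identifies the families of losses with a Stein phenomenon (Proposition~\ref{prop:families}). For other noise, we show that the boundary lies at tails of Poisson type and that the critical dimension depends on the shape of the mode (Theorem~\ref{thm:universal}). Hwang and Chen's fixed-radius condition already lets the logarithmic derivative of the density grow like the logarithm of the radius, so we claim no novelty for the sufficiency half of Theorem~\ref{thm:universal} when the mode is smooth. To our knowledge, its converse and the dependence on the mode are new. The longer proofs are in Section~\ref{sec:proofs}.

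\section{The constrained risk inequality and a converse}

We observe $X=\theta+Z\in\R^d$. The noise $Z$ has density $f(|z|)$, where $|\cdot|$ is the Euclidean norm and $f:\R_+\to(0,\infty)$ is continuous and non-increasing. Estimators may be randomized. A \emph{loss} is a non-decreasing function $\ell:\R_+\to\R_+$, and we write
\[
R_\ell(\est,\theta)=\E_\theta[\ell(|\est-\theta|)]
\quad\text{and}\quad
r_\ell=\E[\ell(|Z|)]
\]
for the risks of $\est$ and of $X$. We say that \emph{super-efficiency is free} for a family $\cL$ of losses if some estimator satisfies $R_\ell(\est,\theta)\le r_\ell$ for all $\ell\in\cL$ and $\theta\in\R^d$, with strict inequality for at least one pair. The gain under the zero-one loss of radius $t>0$ is
\[
G_t(\theta)=P(|Z|>t)-P_\theta(|\est-\theta|>t),
\]
and $\est$ is \emph{safe at radius $t$} if $G_t(\theta)\ge0$ for all $\theta$. Equivalently, the usual confidence ball of radius $t$ keeps its coverage when recentered at $\est$. An estimator is no worse than $X$ under every loss exactly when it is safe at every radius.

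Our first theorem bounds the cost of departing from $X$.

\begin{theorem}\label{thm:cri}
For each $\eta\in(0,1)$ there is $c=c(f,d,\eta)>0$ such that for every estimator $\est$ and all $\theta_0\in\R^d$, $b\in(0,1]$ and $t\ge2$,
\begin{equation}\label{eq:cri}
\sup_\theta P_\theta(|\est-\theta|>t)\ \ge\
c\,b\,f\big(t-(1-\eta)b\big)\,P_{\theta_0}(|\est-X|\ge b).
\end{equation}
\end{theorem}

This is a constrained risk inequality in which the gain and the cost may be measured by different losses. Indeed, a loss $\ell_0$ with values in $[0,1]$ satisfies
$\ell_0(|\est-\theta_0|)\ge\ell_0((|X-\theta_0|-b)_+)-1\{|\est-X|\ge b\}$,
so Markov's inequality gives the following.

\begin{corollary}
If $\ell_0\le1$ and $R_{\ell_0}(\est,\theta_0)\le\E[\ell_0((|Z|-b)_+)]-\delta$ for some $b\in(0,1]$ and $\delta>0$, then for every loss $\ell$,
\[
\sup_\theta R_\ell(\est,\theta)\ge c\,b\,\delta\,
\sup_{t\ge2}\ \ell(t)f\big(t-(1-\eta)b\big).
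\]
\end{corollary}

To decide when the cost can be avoided, we need some regularity. Write $f=f(0)e^{-\Psi}$.

\begin{assumption}
The function $\Psi$ has a continuous derivative $\psi$ on $(0,\infty)$, and $\psi$ is eventually monotone. As $s\downarrow0$, either $\psi(s)=O(s)$, in which case we set $\beta=2$, or $\psi(s)\asymp s^{\beta-1}$ for some $\beta\in(0,2)$.
\end{assumption}

We call $\beta$ the order of the mode. Twice continuously differentiable densities have $\beta=2$.

\begin{theorem}\label{thm:universal}
Under Assumption A, super-efficiency is free for the family of all losses if and only if
\begin{equation}\label{eq:conditions}
\Psi(t)=O(t\log t)\ \text{ as }t\to\infty
\qquad\text{and}\qquad
(\beta-1)(d-1)>1.
\end{equation}
If both conditions hold, some non-randomized estimator has $G_t(\theta)>0$ for all $t>0$ and all $\theta$. If either fails, every estimator that is safe at all radii equals $X$ almost surely.
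\end{theorem}

All of our positive results use estimators defined by the equation
\begin{equation}\label{eq:estimator}
\big(1+q(\est)\big)\est=X,
\end{equation}
where $q$ is small and positive. Evaluating $q$ at the estimate makes the set of observations with $|\est-\theta|\le t$ an explicit image of a ball, which leads to the next bound.

\begin{lemma}\label{lem:gain}
Let Assumption A hold with $\beta>1$, and let $1\le\alpha<d-1$. There are $c,C,q_0>0$, depending only on $f,d,\alpha$, with the following property. Let $q:\R^d\to(0,q_0]$ be smooth and radial, with
\[
|x|q(x)\le\tfrac14
\quad\text{and}\quad
-(1+\alpha)q(x)\le x\cdot\nabla q(x)\le0 .
\]
Then \eqref{eq:estimator} has a unique solution $\est$, and $\est$ has a density. Moreover,
\[
v(x):=\frac{|x|q(x)}{1-2\alpha q(0)}\le2|x|q(x),
\]
and for the closed ball $B=B(\theta,t)$,
\[
\frac{G_t(\theta)}{f(t)}\ge c\int_Bq-C\,\cE,
\qquad
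\cE=\begin{cases}
t^d\max_{\partial B}v^\beta&\text{if }t\le1,\\[2pt]
\psi_t\int_{\partial B}v^2e^{\psi_tv}\,dS&\text{if }t>1,
\end{cases}
\]
where $\psi_t=\sup_{|s-t|\le1/2}\psi(s)$ and $dS$ is surface measure.
\end{lemma}

\section{Examples}

We first treat a Gaussian mean, then other location models, and then efficient estimation of a vector functional. From here on, $c$ and $C$ are positive constants that may change from line to line.

\subsection{Gaussian mean estimation}

Let $Z\sim N(0,I_d)$ with $d\ge3$. Rescaling the sample mean reduces the case of $n$ observations to this one. The first condition in~\eqref{eq:conditions} fails, in agreement with~\cite{BH}, so we ask what can be gained if safety is required only up to a radius $K$.

\begin{theorem}\label{thm:gain}
Let $\ell$ be a non-constant, continuously differentiable loss whose derivative grows at most polynomially, and define
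\[
\gamma_K=(d-1)\,\E[\ell'(|Z|)]\,\frac{\log K}{K}.
\]
The following hold as $K\to\infty$.
\begin{enumerate}
\item[(i)] Uniformly over $\theta_0$ and over estimators that are safe at the single radius $K$,
\[
R_\ell(\est,\theta_0)\ge r_\ell-(1+o(1))\gamma_K.
\]
\item[(ii)] There are non-randomized estimators $\est_K$ that are safe at every radius $t\le K$, have $R_\ell(\est_K,\theta)\le r_\ell$ for all $\theta$, and satisfy
\[
R_\ell(\est_K,0)=r_\ell-(1+o(1))\gamma_K.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If the recentered balls must be valid at all levels up to $1-\delta$, the largest possible reduction in mean absolute error at a point is therefore
\[
(d-1+o(1))\,\frac{\log\log(1/\delta)}{\sqrt{8\log(1/\delta)}}.
\]
The estimator $(1-a/|X|^2)_+X$ does much worse. With $b=\min\{\sqrt a/2,1\}$, it moves $X$ by at least $b$ when $b\le|X|\le2b$, an event of $P_0$-probability at least $cb^d$. If it is safe at radius $K$, inequality~\eqref{eq:displacement} below forces $b=O(\log K/K)$. Its gain in squared error at the origin is at most $2a=O((\log K/K)^2)$, the square of the optimal order.
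\end{remark}

\begin{proof}
We prove (i) here and (ii) in Section~\ref{sec:proof-gain}. Fix $\eta\in(0,1)$, on which the constants may depend, and let $D=|\est-X|$. Since $P(|Z|>K)\le CK^{d-2}e^{-K^2/2}$, Theorem~\ref{thm:cri} gives
\begin{equation}\label{eq:displacement}
P_{\theta_0}(D\ge b)\le Cb^{-1}K^{d-2}e^{-(1-\eta)Kb},
\qquad 0<b\le1.
\end{equation}
Set
\[
b_0=\frac{(d-1+\eta)\log K}{(1-\eta)K}
\quad\text{and}\quad
\Xi=(\min\{D,1\}-b_0)_+,
\]
with $K$ large enough that $1/K\le b_0\le1/2$. Integrating~\eqref{eq:displacement} over $[b_0,1]$ yields $\E_{\theta_0}[\Xi]\le CK^{-1-\eta}$.

Let $Z=X-\theta_0$ and $W=\ell(|Z|)+\sup_{s\le|Z|}\ell'(s)$, which has moments of all orders. Then
\[
\ell(|\est-\theta_0|)\ge\ell((|Z|-b_0)_+)-2W\Xi.
\]
For $D<1$ this follows from $D\le b_0+\Xi$, and for $D\ge1$ the right side is non-positive. As $\Xi\le1$, H\"older's inequality gives
$\E_{\theta_0}[W\Xi]\le C(\E_{\theta_0}[\Xi])^{1/(1+\eta/2)}=o(1/K)$.
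By dominated convergence,
\[
\E[\ell((|Z|-b_0)_+)]=r_\ell-(1+o(1))\,b_0\,\E[\ell'(|Z|)].
\]
Letting $K\to\infty$ and then $\eta\to0$ proves (i).
\end{proof}

We next determine which families of losses have a Stein phenomenon. Adding a constant to a loss or rescaling it changes nothing, so we measure its size by
\[
N_\ell=\E\big|\ell(|Z|)-\ell(1)\big|.
\]

\begin{proposition}\label{prop:families}
Let $\cL$ be a non-empty family of losses with $0<N_\ell<\infty$. Super-efficiency is free for $\cL$ if and only if there are $a>0$ and $C<\infty$ such that
\begin{equation}\label{eq:growth}
\ell(t)-\ell(1)\le CN_\ell\,e^{t^2/2-at}
\quad\text{for all }t\ge1\text{ and }\ell\in\cL.
\end{equation}
\end{proposition}

The proof is in Section~\ref{sec:proof-families}. For a single loss, the condition is $\ell(t)=O(e^{t^2/2-at})$ for some $a>0$. Thus under the loss equal to $\exp(t^2/2-\sqrt t)$ for $t\ge1$ and constant on $[0,1]$, the estimator $X$ has finite risk and is admissible however large $d$ is.

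A family of power losses $t^k$, as in~\cite[Corollary~2]{DR}, admits a common improvement exactly when its exponents are bounded. For $0<k\le k_0$ and $t\ge1$, we have $t^k-1\le kt^{k_0}\log t$ and $N_\ell\ge k\,\E[(\log|Z|)_+]$, so~\eqref{eq:growth} holds. For large $k$, Stirling's formula gives $N_\ell\le Ck^{d/2}(k/e)^{k/2}$, so~\eqref{eq:growth} fails at $t=\sqrt k$. The conclusion of Brown and Hwang for standard Gaussian noise therefore already follows from any unbounded set of moment constraints.

\subsection{Non-Gaussian location models}

The following densities satisfy Assumption A, and Theorem~\ref{thm:universal} decides each case.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
$f(t)$, up to normalization&Super-efficiency is free for all losses\\
\hline
$\exp(-(1+t^2)^{\gamma/2})$, $\gamma>0$&iff $d\ge3$ and $\gamma\le1$\\
$\exp(-t\log^\gamma(1+t))$, $\gamma\ge1$&iff $d\ge3$ and $\gamma=1$\\
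$(1+t^\beta)^{-m}$, $1<\beta\le2$, $m\beta>d$&iff $d>\beta/(\beta-1)$\\
$\exp(-t^\gamma)$, $\gamma>0$&never\\
\hline
\end{tabular}
\end{center}
The third row recovers Hwang's result for the $t$ distribution at $\beta=2$, and it shows that every integer from three on is the critical dimension for some noise. In the last row, the tail is the obstruction when $\gamma>1$ and the mode is the obstruction when $\gamma\le1$.

\subsection{Super-efficient estimation of a vector functional}

The Gaussian bound transfers to regular problems. Let $\{P_h\}$, indexed by $h$ near $0\in\R^d$ with $d\ge3$, be differentiable in quadratic mean at $h=0$ with Fisher information $I_d$. Suppose the functional $\theta(\cdot)$ satisfies $\sqrt n(\theta(P_{h/\sqrt n})-\theta(P_0))\to h$ for each $h$. In the nonparametric setting of~\cite[Section~3.2]{DR}, tilting $P_0$ along the coordinates of an influence function with identity covariance gives such a submodel.

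\begin{corollary}
Let $Z\sim N(0,I_d)$, and suppose that for every $h\in\R^d$,
\[
\limsup_nP_{h/\sqrt n}^n\Big(\sqrt n\,|\est_n-\theta(P_{h/\sqrt n})|>K\Big)\le P(|Z|>K).
\]
Then
\[
\liminf_n\ n\,\E_{P_0^n}|\est_n-\theta(P_0)|^2
\ge d-(2+\varepsilon_K)(d-1)\,\E|Z|\,\frac{\log K}{K},
\]
where $\varepsilon_K$ depends only on $d$ and $K$ and tends to $0$ as $K\to\infty$.
\end{corollary}

\begin{proof}
We may assume the limit inferior is finite and pass to a subsequence attaining it. Then $T_n=\sqrt n(\est_n-\theta(P_0))$ is tight under $P_0^n$, and along a further subsequence it converges in law jointly with the normalized score. By local asymptotic normality and Le Cam's third lemma, $T_n$ converges in law under $P^n_{h/\sqrt n}$ for every $h$. By~\cite[Theorem~7.10]{vdV}, these limits are the laws of a single randomized statistic $T$ in the model $N(h,I_d)$. The portmanteau theorem shows that $T$ is safe at radius $K$ and that $\E_0|T|^2$ is at most the limit inferior. Now apply Theorem~\ref{thm:gain}(i) with $\ell(t)=t^2$.
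\end{proof}

\section{Discussion}

Our results show that a constrained risk inequality still governs super-efficiency in three or more dimensions, provided that one looks for the cost in the tails. Lemma~\ref{lem:gain} suggests an informal explanation of the thresholds. Shrinkage gains by enlarging the set of observations that are mapped into a ball of radius $t$, and the added volume is at most polynomial in $t$. It loses by moving observations a distance $b$ across the boundary, which changes their density by a factor of about $e^{b\psi(t)}$. The two effects balance when $b\asymp\log t/\psi(t)$. At very small radii, the displacement $V=X-\est$ must instead satisfy roughly $\operatorname{div}V\gtrsim|V|^\beta$, and the critical exponent for this inequality is $d/(d-1)$.

Theorem~\ref{thm:gain} keeps $d$ fixed, and $\log K/K$ decays slowly, so the theorem does not conflict with the gains available at conventional confidence levels~\cite{HC}. We have not treated $d$ growing with $K$, nor modes that differ from the critical order $d/(d-1)$ by a slowly varying factor.

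\section{Proofs}\label{sec:proofs}

For an estimator given by a Markov kernel $Q$, let $\nu(dx,dy)=dx\,Q(x,dy)$. Under $P_\theta$, the pair $(X,\est)$ has law $f(|x-\theta|)\,d\nu$. We write $D=|y-x|$.

The constructions use $\rho(x)=(1+|x|^2)^{1/2}$ and two elementary facts about a ball $B=B(\theta,t)$.
\begin{enumerate}
\item[(F1)] On $B$, the ratio $\rho(x)/\rho(\theta)$ lies between $(1+t)^{-1}$ and $1+t$. It lies between $1/2$ and $2$ if $t\le1$ or $|\theta|\ge2t$. The same holds for $(K^2+|x|^2)^{1/2}$ when $K\ge1$.
\item[(F2)] The set $\partial B\cap B(0,r)$ has area at most $Cr^{d-1}$, as it lies on the boundary of a convex subset of $B(0,r)$. Summing over dyadic $r$ gives $\int_{\partial B}\rho^{-2\alpha}\,dS\le C$ if $2\alpha>d-1$. It also gives $\int_{\partial B}\rho^{-2}\,dS\le Ct^{d-3}\log(2t)$ if $d\ge3$, $t\ge1$ and $|\theta|\le2t$.
\end{enumerate}
Finally, if $\est$ has a density and $r_\ell<\infty$, Tonelli's theorem gives
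\begin{equation}\label{eq:layer}
r_\ell-R_\ell(\est,\theta)=\int_{(0,\infty)}G_t(\theta)\,d\ell(t).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cri}}

We test the estimator against distant parameters at a large radius, an idea that underlies the Gaussian impossibility results in~\cite{Hwang,BH}, and then average over those parameters.

By translation, take $\theta_0=0$. Let $\delta$ be the left side of~\eqref{eq:cri}, and define
\[
I=\big[t-(1-\eta/2)b,\ t-(1-\eta)b\big],
\qquad
A_\theta=\{(x,y):|x-\theta|\in I,\ |y-\theta|>t\}.
\]
Since $f$ is non-increasing, $\delta\ge f(t-(1-\eta)b)\,\nu(A_\theta)$. On $A_\theta$ we have $|x|\ge\dist(|\theta|,I)$, so
\begin{equation}\label{eq:two-point}
P_0\big((X,\est)\in A_\theta\big)
\le\frac{\delta\,f(\dist(|\theta|,I))}{f(t-(1-\eta)b)}.
\end{equation}
We integrate this over $\theta\in\R^d$. On the right, polar coordinates give
\[
\int f(\dist(|\theta|,I))\,d\theta
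\le C\Big(f(0)t^{d-1}+2\int_0^\infty f(s)(t+s)^{d-1}ds\Big)\le Ct^{d-1}.
\]
For the left side, fix $(x,y)$ with $D\ge b$. Let $\theta=x-se$, where $s\in I$ and $e$ is a unit vector with $e\cdot(y-x)>(1-\eta/2)D$. Then $|y-\theta|\ge e\cdot(y-x)+s>t$, so $(x,y)\in A_\theta$. These directions form a cap whose size depends only on $d$ and $\eta$, while $I\subset[t/2,t]$ has length $\eta b/2$. Such $\theta$ therefore fill a volume of at least $cbt^{d-1}$. By Tonelli's theorem, the integral of the left side of~\eqref{eq:two-point} is at least $cbt^{d-1}P_0(|\est-X|\ge b)$. Cancelling $t^{d-1}$ gives~\eqref{eq:cri}.

\subsection{Proof of Lemma~\ref{lem:gain}}

Let $V(x)=xq(x)$ and $T(x)=x+V(x)$. The Jacobian of $V$ is symmetric, with eigenvalue $q$ of multiplicity $d-1$ and one further eigenvalue $q+x\cdot\nabla q\in[-\alpha q,q]$. Hence $V$ is Lipschitz with constant $L=\alpha q(0)$, and we take $q_0$ small enough that $L\le1/4$. Then $T$ is a diffeomorphism of $\R^d$, the estimator is $\est=T^{-1}(X)$, and $v\le2|V|\le1/2$. Because $\alpha<d-1$, decreasing $q_0$ ensures that
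\[
\det\nabla T\ge(1+(d-1)q)(1-\alpha q)\ge1+cq.
\]

The event $|\est-\theta|\le t$ is $X\in T(B)$. The difference $f(|x-\theta|)-f(t)$ is non-negative on $B$ and non-positive outside it, so
\begin{equation}\label{eq:identity}
G_t(\theta)=f(t)\int_B(\det\nabla T-1)
-\int_{T(B)\triangle B}\big|f(|x-\theta|)-f(t)\big|\,dx.
\end{equation}
It remains to bound the last integral by $Cf(t)\cE$.

Let $x=\theta+se\in T(B)\triangle B$, with $s\ge0$ and $|e|=1$, and let $y=T^{-1}(x)$. Exactly one of $x$ and $y$ lies in $B$, so $|s-t|\le|x-y|=|V(y)|$. The point $\theta+te$ is then within $2|V(y)|$ of $y$, which gives $|V(y)|\le|V(\theta+te)|+2L|V(y)|$. Thus
\begin{equation}\label{eq:shell}
|s-t|\le v(\theta+te).
\end{equation}

If $t>1$, then $|f(s)-f(t)|\le f(t)\psi_t|s-t|e^{\psi_t|s-t|}$ for $|s-t|\le1/2$. Integrating in polar coordinates over the region~\eqref{eq:shell} gives the claim.

If $t\le1$, let $\bar v=\max_{\partial B}v$. Since $|f'(s)|\le Cs^{\beta-1}$ on $(0,2]$, the last integrand in~\eqref{eq:identity} is at most $C\bar v(t+\bar v)^{\beta-1}$. When $\bar v\le t$, the region~\eqref{eq:shell} has volume at most $Ct^{d-1}\bar v$, and the integral is at most $Ct^d\bar v^\beta(\bar v/t)^{2-\beta}\le Ct^d\bar v^\beta$. When $\bar v>t$, the same bound follows from $\vol(B)+\vol(T(B))\le Ct^d$. As $f(t)\ge f(1)$, the proof is complete.

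\subsection{Proof of Theorem~\ref{thm:universal}}

\paragraph{The tail condition is necessary.}
Let $\est$ be safe at all radii, and suppose $\Psi(t)$ is not $O(t\log t)$. Then $\psi(s_n)/\log s_n\to\infty$ along some sequence $s_n\to\infty$. In particular, $\psi$ is eventually non-decreasing and at least $1$, so $P(|Z|>t)\le Ct^{d-1}f(t)$ for large $t$. Fix $b\in(0,1]$ and put $t_n=s_n+b/2$. Theorem~\ref{thm:cri} with $\eta=1/2$ gives
\[
P_0(|\est-X|\ge b)\le\frac{Ct_n^{d-1}f(t_n)}{b\,f(s_n)}
\le Cb^{-1}t_n^{d-1}e^{-b\psi(s_n)/2}\to0.
\]
Hence $\est=X$ almost surely.

\paragraph{The dimension condition is necessary.}
The argument combines Blyth's method~\cite{Blyth} with the cutoff technique for nonlinear differential inequalities~\cite{MP}. Let $\est$ be safe at all radii, and suppose $(\beta-1)(d-1)\le1$. If $d\le2$, set $p=2$ and fix $t>0$ with $\psi(t)>0$. If $d\ge3$, set $p=d/(d-1)$ and $t=0$; in this case $\beta\le p<2$. In both cases $p>1$ and $d(1-1/p)\le1$.

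For $R>2t$, let $u(\theta)=\min\{1,(2-|\theta|/R)_+\}$. For $s>0$, let $H_s(x,y)$ be the average of $u(\theta)f(|x-\theta|)$ over $\theta\in B(y,s)$. For $s=0$, an average over $B(y,s)$ means the value at $\theta=y$. We have
\[
0\le H_s(x,y)\le f((|x|-2R)_+),
\]
and the bound is $\nu$-integrable. Integrating $G_s\ge0$ against $u$ gives
\begin{equation}\label{eq:blyth}
\int\big(H_s(x,y)-H_s(x,x)\big)\,d\nu\ge0
\end{equation}
for $s>0$, and dominated convergence extends this to $s=0$. We use it with $s=t$.

Write $H_t(x,y)=u(x)k(D)+J(x,y)$, where $k(D)$ and $J(x,y)$ are the averages over $B(y,t)$ of $f(|x-\theta|)$ and of $(u(\theta)-u(x))f(|x-\theta|)$. With $\bar D=\min\{D,1\}$, we claim that
\begin{equation}\label{eq:claims}
k(0)-k(D)\ge c\bar D^p
\quad\text{and}\quad
J(x,y)-J(x,x)\le\frac{C\bar D}{R}\,1\{|x|>R/2\},
\end{equation}
with constants independent of $R$.

For $t=0$, the first claim holds because $f(0)-f(D)\ge c\bar D^\beta\ge c\bar D^p$. For $t>0$, the choice of $t$ gives $f(s)-f(t)\ge c(t-s)$ on $[0,t]$. The two balls have equal volume, so
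\[
k(0)-k(D)\ge c\int_{B(x,t)\setminus B(y,t)}(t-|x-\theta|)\,d\theta.
\]
The region contains every point $x+se$ with $|e|=1$, $e\cdot(y-x)\le-D/2$ and $t-\min\{D,t\}/2<s\le t$. The integral is therefore at least $c\bar D^2$.

For the second claim, $sf(s)$ is bounded, so
\[
|u(\theta)-u(x)|f(|x-\theta|)\le C\min\{|x-\theta|,1\}/R.
\]
This gives the bound $C\bar D/R$ directly when $t=0$. When $t>0$, it gives the bound because $\vol(B(x,t)\triangle B(y,t))\le C\bar D$. If $|x|\le R/2$, then $u=1$ on $B(x,t)$ and $u\le1$ everywhere, so $J(x,y)\le0=J(x,x)$. This proves~\eqref{eq:claims}.

Now let $M(R)=\int_{|x|\le R}\bar D^p\,d\nu$, so that $M(R)\le CR^d$. The region $|x|>4R$ contributes at most $\int_{|x|>4R}f(|x|/2)\,dx=o(1)$ to~\eqref{eq:blyth} as $R\to\infty$. Using~\eqref{eq:claims} on the rest, then H\"older's inequality and $d(1-1/p)\le1$, we obtain
\[
M(R)\le\frac CR\int_{R/2<|x|\le4R}\bar D\,d\nu+o(1)
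\le C\big(M(4R)-M(R/2)\big)^{1/p}+o(1).
\]
If $M$ were unbounded, then $M(4R)\ge M(R)^{(1+p)/2}$ and $M(R)\ge2$ for all large $R$. The sequence $M(4^jR)$ would grow doubly exponentially in $j$, contradicting $M(R)\le CR^d$. So $M$ is bounded, and the right side of the display tends to $0$. Since $M$ is non-decreasing, it vanishes identically, and $\est=X$ almost surely.

\paragraph{The conditions are sufficient.}
Assume~\eqref{eq:conditions}. If $\psi$ is eventually non-increasing, it is bounded at infinity. Otherwise $t\psi(t)\le\Psi(2t)$ for large $t$. In either case $\psi_t\le C\log(2t)$ for $t\ge1$. Choose $\alpha$ with
\[
\max\Big\{\frac1{\beta-1},\frac{d-1}2\Big\}<\alpha<d-1,
\]
so that $\alpha>1$ and $\alpha\beta>1+\alpha$. Let $q=\epsilon\rho^{-1-\alpha}$ and $\sigma=\min\{1,d-1-\alpha\}$. For all small $\epsilon$, Lemma~\ref{lem:gain} applies, $v\le2\epsilon\rho^{-\alpha}$, and $\psi_te^{\psi_tv}\le Ct^\sigma$ for $t\ge1$. We consider three cases, with constants independent of $\epsilon$, $t$ and $\theta$.
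\begin{itemize}
\item If $t\le1$, then (F1) gives
$\cE\le C\epsilon^\beta t^d\rho(\theta)^{-\alpha\beta}\le C\epsilon^{\beta-1}\int_Bq$.
\item If $t>1$ and $|\theta|\ge2t$, then (F1) gives
$\cE\le C\epsilon^2t^{\sigma+d-1}\rho(\theta)^{-2\alpha}\le C\epsilon\int_Bq$.
\item If $t>1$ and $|\theta|<2t$, then $\int_Bq\ge c\epsilon t^{d-1-\alpha}$, and (F2) gives
$\cE\le C\epsilon^2t^\sigma\le C\epsilon\int_Bq$.
\end{itemize}
For sufficiently small $\epsilon$, Lemma~\ref{lem:gain} yields $G_t(\theta)>0$ for all $t$ and $\theta$.

\subsection{Proof of Theorem~\ref{thm:gain}(ii)}\label{sec:proof-gain}

Fix $\eta\in(0,1)$, on which the constants may depend. Let
\[
\epsilon=(1-\eta)(d-1)\frac{\log K}K,\qquad
\kappa=\frac1{\log K},\qquad
g(x)=\frac1{\sqrt{(\eta^2+|x|^2)(1+\eta^2|x|^2)}},
\]
and use the estimator~\eqref{eq:estimator} with
\[
q(x)=\epsilon g(x)+\frac{\kappa}{K^2+|x|^2}.
\]
The first term produces the gain at the origin. The second has little effect there, but it supplies the volume needed at radii close to $K$.

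We have $g\asymp\rho^{-2}$, $|x|g\le1$, $|x|^2g\le1/\eta$ and $-2q\le x\cdot\nabla q\le0$. For large $K$, Lemma~\ref{lem:gain} therefore applies with $\alpha=1$, $\beta=2$ and $\psi_t=t+1/2$, and
\begin{equation}\label{eq:v-bounds}
v\le(1+o(1))\epsilon,\qquad
v\le C\Big(\frac\epsilon\rho+\frac\kappa K\Big),\qquad
v^2\le C\kappa q.
\end{equation}

\paragraph{Safety.}
We show that $\cE=o(\int_Bq)$ uniformly in $\theta$ and $t\le K$. Suppose first that $t\le1$ or $|\theta|\ge2t$. Then $q\asymp q(\theta)$ on $B$ by (F1). Also $\rho\ge t$ on $B$, so $\psi_tv\le C$ there. It follows that $\cE\le C\kappa t^dq(\theta)\le C\kappa\int_Bq$.

Now let $1<t\le K$ and $|\theta|<2t$. Then
\begin{equation}\label{eq:main-term}
\int_Bq\ge c\big(\epsilon t^{d-2}+\kappa t^dK^{-2}\big).
\end{equation}
On the part of $\partial B$ where $\rho>\epsilon t$, we have $\psi_tv\le C$ by~\eqref{eq:v-bounds}. By (F2), this part contributes at most
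\[
Ct\int_{\partial B}v^2\,dS
\le C\big(\epsilon^2t^{d-2}\log(2t)+\kappa^2t^dK^{-2}\big)
\]
to $\cE$. This is negligible compared with~\eqref{eq:main-term}, because $\epsilon\log K\to0$ and $\kappa\to0$.

The part where $\rho\le\epsilon t$ is empty unless $t\ge1/\epsilon$. In that case the right side of~\eqref{eq:main-term} is at least $c\kappa\epsilon^{-d}K^{-2}=K^{d-2-o(1)}$. By (F2), this part has area at most $C(\epsilon K)^{d-1}$, so it contributes at most
\[
C(\epsilon K)^{d-1}K\epsilon^2e^{(1+o(1))K\epsilon}=K^{d-2-\eta(d-1)+o(1)},
\]
which is again negligible. Thus for large $K$, we have $G_t(\theta)\ge cf(t)\int_Bq>0$ for all $\theta$ and all $t\le K$.

\paragraph{The risk under $\ell$.}
By (F1) and the last bound,
\[
G_t(\theta)\ge c\,q(\theta)f(t)t^d(1+t)^{-2}\quad\text{for }t\le K.
\]
By Lemma~\ref{lem:gain}, (F1) and~\eqref{eq:v-bounds},
\[
G_t(\theta)\ge-C\,q(\theta)f(t)t^{d+2}e^t\quad\text{for }t>K.
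\]
Since $\ell$ is non-constant and $\ell'$ grows polynomially, \eqref{eq:layer} gives $r_\ell-R_\ell(\est,\theta)\ge(c-o(1))q(\theta)$, uniformly in $\theta$. This is positive for large $K$.

Finally, \eqref{eq:estimator} implies $|X|-|\est|=|\est|q(\est)$. As $\kappa/K=o(\epsilon)$, the ratio $(|X|-|\est|)/\epsilon$ is uniformly bounded and converges pointwise to $|X|g(X)$. By dominated convergence,
\[
\frac{r_\ell-R_\ell(\est,0)}{\epsilon}\to\E\big[\ell'(|Z|)\,|Z|g(Z)\big].
\]
The limit tends to $\E[\ell'(|Z|)]$ as $\eta\to0$. Letting $\eta\to0$ sufficiently slowly with $K$ completes the proof.

\subsection{Proof of Proposition~\ref{prop:families}}\label{sec:proof-families}

Suppose that $\est$ improves on $X$ for the family $\cL$. Let $U$ be uniform on the unit ball and independent of everything else, and define $\widetilde\theta=\est(X+U)-U$. Then $R_\ell(\widetilde\theta,\theta)=\E[R_\ell(\est,\theta+U)]\le r_\ell$. Since $\est$ differs from $X$ with positive probability, $P_0(|\widetilde\theta-X|\ge b)>0$ for some $b\in(0,1]$.

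Fix $\ell\in\cL$ and let $h(z)=(\ell(1)-\ell(|z|))_+$. This function vanishes outside the unit ball, so $\int h\le N_\ell/f(1)$. Therefore
\begin{align*}
\E_\theta[h(\widetilde\theta-\theta)]
&=\frac1{\vol(B(0,1))}\int\!\!\int_{B(\theta,1)}h(y-\theta')f(|x-\theta'|)\,d\theta'\,d\nu\\
&\le C\int h\cdot\int f((|x-\theta|-1)_+)\,dx\ \le\ CN_\ell.
\end{align*}
For $t\ge1$ and all $\theta$, it follows that
\[
(\ell(t)-\ell(1))\,P_\theta(|\widetilde\theta-\theta|>t)
\le r_\ell-\ell(1)+\E_\theta[h(\widetilde\theta-\theta)]\le CN_\ell.
\]
Theorem~\ref{thm:cri}, applied to $\widetilde\theta$ with $\eta=1/2$, gives $\ell(t)-\ell(1)\le CN_\ell/f(t-b/2)$ for $t\ge2$, with $C$ independent of $\ell$. This is~\eqref{eq:growth} with $a=b/2$, and monotonicity of $\ell$ covers $1\le t\le2$.

Conversely, assume~\eqref{eq:growth}. Apply Lemma~\ref{lem:gain} with $\alpha=1$ and $q=\epsilon\rho^{-2}$, where $\epsilon\le a/16$ is small, and put $w(t)=f(t)t^d(1+t)^{-2}$. By (F1),
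\[
\int_Bq\ge c\epsilon\rho(\theta)^{-2}t^d(1+t)^{-2}
\quad\text{and}\quad
\cE\le C\epsilon^2\rho(\theta)^{-2}t^d(1+t)^2e^{4\epsilon t},
\]
so
\begin{equation}\label{eq:family-gain}
G_t(\theta)\ge\epsilon\rho(\theta)^{-2}w(t)\big(c-C\epsilon e^{at/2}\big).
\end{equation}
We have $w(t)\asymp P(|Z|\le t)$ for $t\le1$ and $w(t)\asymp P(|Z|>t)$ for $t\ge1$. Hence $\int_{(0,\infty)}w\,d\ell\asymp N_\ell$, uniformly in $\ell$. For $t\ge1$, we also have $w(t)e^{at/2}\le C\int_t^\infty e^{-s^2/2+3as/4}\,ds$. Tonelli's theorem and~\eqref{eq:growth} then give
\[
\int_{(0,\infty)}w(t)e^{at/2}\,d\ell(t)
\le CN_\ell+C\int_1^\infty(\ell(s)-\ell(1))e^{-s^2/2+3as/4}\,ds\le CN_\ell.
\]
Substituting~\eqref{eq:family-gain} into~\eqref{eq:layer} yields
\[
r_\ell-R_\ell(\est,\theta)\ge\epsilon\rho(\theta)^{-2}N_\ell\,(c-C\epsilon).
\]
A single small $\epsilon$ makes this positive for all $\ell\in\cL$ and all $\theta$.

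\end{document}
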